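# The Number of Training Combinations Needed for Generic Structural Extrapolation with Discrete Features

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how many combinations of specifications must appear in the training data before the feature distribution is determined under all combinations. We work in the SEDGE model of Zhang et al., with a known graph, finite-valued features, binary specifications, strictly positive probability tables, and an unknown selection mechanism that depends only on the specifications. The results concern the exact training distribution and hold for almost all tables. For every graph we define an integer $\tau$, computable by maximum flow. Any $t$ training combinations determine at most a fraction $2^{t-\tau}$ of the conditional distributions. Conversely, $\tau+\lceil\log_2Q\rceil$ suitably chosen combinations determine all of them, where $Q$ is the largest number of parent configurations of a specification. Uniformly random combinations cost only an additional logarithmic term. For independent features with a common number of states and one specification on each $k$-subset of features, we obtain the exact growth exponent and leading constant.

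## 1 Introduction

A conditional generative model with $n$ binary specifications can be asked for $2^n$ combinations, most of which never occur in training. If the training data do not determine the distribution for a requested combination, no algorithm can be relied on to generate from it. It is therefore useful to know how varied the training data must be.

Zhang et al. [1] study this problem through a Bayesian network in which features generate specifications and a selection variable decides which samples are recorded. They state that the novel distribution is identifiable when the specifications split into blocks with no shared or adjacent features, provided that the target values of each block have been seen. For shared features they state a non-identifiability result, and propose an approximation for the case where unselected samples are rare.

To our knowledge, the best general guarantees that allow shared features cover combinations in the affine hull of the training combinations [2, 3]. Covering every combination in this way takes $n+1$ training combinations. These guarantees do not use the graph, or the fact that each row of a conditional probability table sums to one. We determine how much this information can save.

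Our contributions are as follows. All concern a known graph, finite-valued features, and almost all positive tables.

1. We prove a lower bound $\tau$ on the number of training combinations. With fewer, the identifiable fraction of combinations is exponentially small in the shortfall (Theorem 1).
2. We attain the bound on every graph, up to an additive term that depends only on the size of the largest specification table. Random combinations are nearly as good (Theorem 2).
3. We evaluate the optimum for densely shared features (Theorem 3). For example, take $d$ independent features and one specification for each pair. The optimum is $d+O(1)$ for binary features, $d/4+O(1)$ for ternary features, and $2$ for features with $q\ge4$ states. The affine hull requires about $d^2/2$.

Related work is discussed in Appendix A, and the proofs are in Appendix B.

## 2 Initial Thoughts

Consider the shared-feature example in Fig. 2(b) of [1]:
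$$X_1\to Z_1\leftarrow X_2\to Z_2\leftarrow X_3 .\tag{1}$$
Suppose that a sample is selected ($S=1$) exactly when $\mathbf Z\in\{(1,0),(0,1)\}$, and that we want $p(\mathbf X\mid\mathbf Z=(1,1))$.

Making unselected samples rare does not solve the problem. Let the features be independent fair bits. Let $Z_1$ be $X_2$ flipped with probability $a$, and let $Z_2$ be $1-X_2$ flipped independently with probability $b$. The selected data depend only on $ab$ and $(1-a)(1-b)$, so exchanging $a$ and $b$ leaves them unchanged. Also,
$$P(S=0)=P(S=0\mid Z_i=1)=a+b-2ab .$$
For $(a,b)=(\epsilon,\epsilon^2)$ we have $P(X_2=1\mid\mathbf Z=(1,1))=\epsilon/(1+2\epsilon)$. After the exchange, this probability is $(1+\epsilon)/(1+2\epsilon)$. Thus the approximation in Proposition 4 of [1] cannot hold uniformly over models satisfying its assumptions.

Counting parameters is more informative. With binary features, model (1) has 11 free parameters. Each observed conditional distribution is a Markov chain with 5 parameters, so two combinations give 10 equations. With ternary features there are 24 parameters and 28 equations.

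Such a count faces three difficulties. A surplus of equations in one part of the graph can hide a shortage elsewhere. Binary combinations need not be in general position. Finally, having enough equations need not give a unique solution. The next section addresses all three.

## 3 A Threshold for Structural Extrapolation

### 3.1 Formulation

Let $\mathbf X=(X_1,\dots,X_d)$ be the features, where $X_j$ has $q_j$ states and $2\le q_j<\infty$. Let $\mathbf Z\in\{0,1\}^n$ be the specifications. A *node* is a feature or a specification.

**Assumption 1 (Structure, positivity and selection).** The nodes form a Bayesian network on a known DAG. Every parent of a node is a feature, and every specification has a parent. The conditional probability tables $\theta$ are strictly positive. The selection probability $P(S=1\mid\mathbf x,\mathbf z)=s(\mathbf z)$ is unknown and not identically zero.

This assumption holds throughout. Edges among features are allowed. We are given $p^{\mathcal D}(\mathbf x,\mathbf z)=p(\mathbf x,\mathbf z\mid S=1)$, and the *training combinations* form the set $T=\{\mathbf z:s(\mathbf z)>0\}$.

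A model is *compatible* if it satisfies Assumption 1 on the same graph and gives the same $p^{\mathcal D}$. A combination $\mathbf z$ is *identifiable* if all compatible models agree on $p(\mathbf X\mid\mathbf z)$. A set $T$ is *sufficient* if, for Lebesgue-almost every $\theta$, all $2^n$ combinations are identifiable. Let $t_{\rm opt}$ be the smallest size of a sufficient set.

**Notations.** The *scope* $F_v\subseteq[d]$ of a node $v$ consists of its parents, together with $v$ itself if it is a feature. The letter $U$ denotes a nonempty subset of $[d]$. Put
$$w(U)=\prod_{j\in U}(q_j-1),\qquad N(U)=\{Z_i:U\subseteq F_{Z_i}\},\qquad Q=\max_i\prod_{j\in F_{Z_i}}q_j .$$
We write $N(j)=N(\{j\})$ and $\Delta=\max_j|N(j)|$. For a set $N$ of specifications, $T_N$ is the projection of $T$ onto those coordinates, and $r_T(N)$ is the dimension of its affine hull, with $r_T(\emptyset)=0$.

For a set $W$ of nodes, let $\operatorname{par}(W)$ be the number of free parameters in their tables. Let $b(W)$ be the sum of $w(U)$ over all $U$ contained in the scope of at least one node of $W$. The *excess* of parameters over equations is
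$$e_T(W)=\operatorname{par}(W)-b(W)-\sum_Uw(U)\,r_T\big(W\cap N(U)\big).\tag{2}$$
If $t$ combinations were in general position, the excess would be
$$\bar e_t(W)=\operatorname{par}(W)-b(W)-\sum_Uw(U)\min\{|W\cap N(U)|,\ t-1\}.\tag{3}$$
We allow $t=\infty$. Note that $e_T\ge\bar e_{|T|}\ge\bar e_\infty=e_{\{0,1\}^n}$. Write $m_T=\max_We_T(W)$ and $\bar m_t=\max_W\bar e_t(W)$.

**Definition 1 (Threshold).** $\tau=\min\{t\ge1:\bar m_t=\bar m_\infty\}$.

The threshold depends only on the graph and the numbers of states, and $\tau\le\Delta+1$.

We say that $\mathbf z$ is *covered on $W$* if, for every feature $j$, the vector $\mathbf z_{W\cap N(j)}$ lies in the affine hull of $T_{W\cap N(j)}$. Coverage on $W$ implies coverage on every subset of $W$. The following tool connects the counts to identifiability.

**Proposition 1.** *Each function $e_T$ has a smallest maximizer $C^-$ and a largest maximizer $C^+$ under inclusion. For almost every $\theta$, and for every $T$ and $\mathbf z$:*

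*(a) If $\mathbf z$ is covered on $C^+$, it is identifiable.*

*(b) If $\mathbf z$ is not covered on $C^-$, the compatible models give a continuum of distributions $p(\mathbf X\mid\mathbf z)$.*

The proof is in Appendix B.2. It shows that all compatible models have the same tables outside $C^+$, including models far from the true one.

### 3.2 Two Specifications

For model (1), the parameter counts of Section 2 give the right answer.

**Proposition 2.** *In model (1), let each feature have $q$ states. If $q=2$, then $t_{\rm opt}=3$. If $q\ge3$, then $\{(1,0),(0,1)\}$ is sufficient.*

See Appendix B.3. For $q\ge3$, the non-identifiability in Proposition 2 of [1] is therefore confined, among positive tables, to a null set. This holds although $(1,1)$ is outside the affine hull of the training combinations.

### 3.3 Multiple Specifications

#### 3.3.1 Non-Identifiable Case: Below the Threshold

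**Theorem 1.** *Under Assumption 1, the following holds for almost every $\theta$ and every $T$. Apart from at most $2^{\,n-\tau+|T|}$ combinations, each $\mathbf z\in\{0,1\}^n$ has a continuum of compatible distributions $p(\mathbf X\mid\mathbf z)$. In particular, $t_{\rm opt}\ge\tau$.*

The proof is in Appendix B.4. The bound holds with unlimited data, and even if $T$ is chosen with knowledge of $\theta$.

#### 3.3.2 Identifiable Case: Above the Threshold

**Theorem 2.** *Under Assumption 1:*

*(a) $t_{\rm opt}\le\tau+\lceil\log_2Q\rceil$.*

*(b) Let $0<\gamma\le1/2$. Draw $t$ combinations whose $tn$ entries are independent, each equal to $1$ with a probability in $[\gamma,1-\gamma]$. They form a sufficient set with probability at least*
$$1-\frac{nQ}{\gamma}(1-\gamma)^{t-\tau}.$$

*(c) The threshold $\tau$ can be computed in time polynomial in the total size of the tables.*

The proof is in Appendix B.5. An integral flow assigns parameters to equations. The assignment tells us which sets of specifications must vary independently across training combinations, and each specification belongs to fewer than $Q$ of these sets. A greedy choice meets all of these requirements. One further combination then gives uniqueness everywhere in the graph.

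Part (b) applies to combinations drawn independently from the population when every $P(Z_i=1\mid\mathbf x)$ lies in $[\gamma,1-\gamma]$: condition on the drawn features. For uniform combinations, $\tau+\lceil\log_2(2nQ/\eta)\rceil$ draws succeed with probability at least $1-\eta$.

The additive term in part (a) cannot be replaced by an absolute constant, as the next result shows (Appendix B.6).

**Proposition 3.** *If the features form a complete DAG, then $\tau=\Delta+1$. For every $n\ge2$ there is such a graph with $\tau=3$ and $t_{\rm opt}\ge1+\log_2(n+1)$.*

## 4 Densely Shared Features

We now evaluate the optimum when every $k$-subset of features has its own specification. For fixed $k,q\ge2$, define
$$a_r=\binom kr(q-1)^r,\qquad \ell=\min\{r:a_0+\dots+a_r>a_k\},\qquad \kappa=\frac{a_0+\dots+a_\ell-a_k}{a_\ell}.$$
Then $1\le\ell\le k$ and $0<\kappa\le1$.

**Theorem 3.** *Suppose that Assumption 1 holds, that each of the $d\ge k$ features has $q$ states and at most $k-2$ parents, and that the parent sets of the specifications are the $k$-subsets of $[d]$, each occurring once. If $\ell<k$, then as $d\to\infty$,*
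$$t_{\rm opt}=\frac{\kappa}{(k-\ell)!}\,d^{\,k-\ell}+O_{k,q}\big(d^{\,k-\ell-1}\big).$$
*If $\ell=k$, then $t_{\rm opt}=2$.*

The proof is in Appendix B.7. The table compares the leading terms with the number $n+1$ required by the affine hull.

| | affine hull | $q=2$ | $q=3$ | $q=4$ | $q=5$ | $q=6$ | $q\ge7$ |
|---|---|---|---|---|---|---|---|
| $k=2$ | $d^2/2$ | $d$ | $d/4$ | $2$ | $2$ | $2$ | $2$ |
| $k=3$ | $d^3/6$ | $d^2/2$ | $11d/12$ | $10d/27$ | $2$ | $2$ | $2$ |
| $k=4$ | $d^4/24$ | $d^3/6$ | $17d^2/48$ | $47d/54$ | $113d/256$ | $23d/250$ | $2$ |

When $\ell<k$, Theorems 1 and 2 give a sharp transition. Fix $\epsilon\in(0,1)$. For almost all tables, any set of at most $(1-\epsilon)t_{\rm opt}$ combinations identifies a vanishing fraction of all combinations. With probability tending to one, $\lceil(1+\epsilon)t_{\rm opt}\rceil$ uniformly random combinations identify all of them.

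## 5 Conclusion and Discussions

For almost all positive discrete models on a known SEDGE graph, the number of training combinations needed lies between $\tau$ and $\tau+\lceil\log_2Q\rceil$. Shared features need not prevent exact extrapolation. Their cost depends on the numbers of states and on the dependence among features, and $\tau$ measures it.

**Limitations.** The features are observed and the graph is given. We prove no finite-sample bound and give no efficient estimator of the tables. Recovery may be badly conditioned near the exceptional null set. That set can contain natural parametric submodels, and deterministic specifications are excluded by positivity. We do not know the best dependence on $Q$ in Theorem 2(a).

## Appendix A. Related Work

**Extrapolation.** Mahajan et al. [2] prove that additive energy models extrapolate to the affine hull of the training combinations, and that this is sharp for their model class. They also analyze randomly drawn combinations. Yi et al. [3] give affine-hull guarantees for conditional latent-variable models. For conditionally independent binary attributes, Morshed and Boddeti [4] adopt $n+1$ combinations as the minimum coverage. The SEDGE model is an additive energy model with further constraints, so our smaller bounds do not contradict [2].

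**Selection bias.** Bareinboim et al. [5] give graphical conditions for recovering conditional probabilities at all parameter values. The idea that marginal constraints can overcome selection at *generic* parameter values appears in Evans and Didelez [6], the closest precedent for Propositions 1 and 2. Here we optimize over the set of observed combinations.

**Techniques.** Counting over all subsets to compute a generic rank is familiar from rigidity theory [7]. The sets $C^\pm$ are analogous to the Dulmage–Mendelsohn decomposition [8]. We also use parametric transversality [9], integral flows [10], and Odlyzko's observation on cube points in a subspace [11].

## Appendix B. Main Proofs

### B.1 Preliminaries

**Two counting facts.** Define
$$\nu_T(W)=\sum_Uw(U)\big(|W\cap N(U)|-r_T(W\cap N(U))\big),$$
so that $e_T=\bar e_\infty+\nu_T$. Write the combinations in $T$ as the rows of a matrix. Then $r_T(N)$ is the rank of the columns in $N$ modulo the all-ones column. Call $N$ *independent* if $r_T(N)=|N|$.

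The function $\nu_T$ is nonnegative, nondecreasing and supermodular. The function $\bar e_\infty$ is also supermodular, because $b$ is a weighted coverage function and its other terms are additive. If $\nu_T(W)=0$, every combination is covered on $W$.

Since $\operatorname{par}(Z_i)=1+\sum_{U\subseteq F_{Z_i}}w(U)$, we have
$$e_T(W)=\big[\operatorname{par}(W\cap\mathbf X)-b(W)\big]+|W\cap\mathbf Z|+\nu_T(W).\tag{4}$$
For a feature,
$$\operatorname{par}(X_j)=\sum_{U:\ j\in U\subseteq F_{X_j}}w(U).\tag{5}$$
Different features use different sets $U$ in (5), since $j$ is the last element of $U$ in a topological order. Hence the bracket in (4) is at most zero.

**Cube points in a subspace.** A point of an $a$-dimensional affine subspace of $\mathbb R^t$ is determined by a suitable fixed set of $a$ coordinates. So the subspace contains at most $2^a$ points of $\{0,1\}^t$. A random binary vector with independent coordinates, each with mean in $[\gamma,1-\gamma]$, lies in it with probability at most $(1-\gamma)^{t-a}$ (cf. [11]).

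**Compatible models.** Tables $\theta'$ belong to a compatible model if and only if $p'(\mathbf x\mid\mathbf z)=p(\mathbf x\mid\mathbf z)$ for all $\mathbf z\in T$. Necessity holds because selection depends only on $\mathbf z$. For sufficiency, choose $s'(\mathbf z)$ proportional to $p^{\mathcal D}(\mathbf z)/p'(\mathbf z)$.

Write $\theta'_c=\theta_ce^{g_c}$ for each table entry $c$. Regard the part $g_v$ belonging to node $v$ as a function of $(\mathbf x,\mathbf z)$, and put $G=\sum_vg_v$. Then $p'=pe^G$. Let
$$L_T=\{g:\ G(\cdot,\mathbf z)\text{ is constant for each }\mathbf z\in T\}.$$
A *row* $\beta$ of a table is the set of its entries for one parent configuration. Compatible tables correspond exactly to the vectors $g\in L_T$ satisfying
$$\sum_{c\in\beta}\theta_c(e^{g_c}-1)=0\quad\text{for every row }\beta.\tag{6}$$
The linearization at $g=0$ is
$$\sum_{c\in\beta}\theta_cg_c=0\quad\text{for every row }\beta.\tag{7}$$
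Let $K_T$ be the space of solutions of (7) in $L_T$.

For a set $R$ of rows, let $L_T(R)$ be the subspace of $L_T$ supported on $R$, and put
$$\varphi(R)=\dim L_T(R)-|R| .$$
Let $R_W$ be the set of all rows of the nodes in $W$.

**Lemma 1.**

*(i) $\varphi(R_W)=e_T(W)$.*

*(ii) A combination $\mathbf z$ is covered on $W$ if and only if $e_{T\cup\{\mathbf z\}}(W)=e_T(W)$, and this holds if and only if $L_{T\cup\{\mathbf z\}}(R_W)=L_T(R_W)$.*

*(iii) The function $\varphi$ is supermodular and has maximum $m_T$. The maximizers $C^\pm$ exist, and the smallest and largest maximizers of $\varphi$ are $R^-=R_{C^-}$ and $R^+=R_{C^+}$.*

*Proof.* (i) Let $H_U$ be the space of functions of $\mathbf x_U$ that sum to zero in each coordinate. It has dimension $w(U)$. The functions of $\mathbf x_F$ form the direct sum of the constants and the spaces $H_U$ with $U\subseteq F$.

For a feature $v$ put $\alpha_v=g_v$. For a specification write $g_{Z_i}=\alpha_{Z_i}+z_i\delta_i$. Each $\alpha_v$ and $\delta_i$ is an arbitrary function of the features in the corresponding scope. Denote components in $H_U$ by a superscript. A vector supported on $R_W$ lies in $L_T$ exactly when
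$$\sum_{v\in W:\ U\subseteq F_v}\alpha_v^U+\sum_{Z_i\in W\cap N(U)}z_i\delta_i^U=0\qquad\text{for all }U\text{ and all }\mathbf z\in T.$$
Different sets $U$ involve different unknowns. If $U$ lies in the scope of a node of $W$, its equations have rank $w(U)\big(1+r_T(W\cap N(U))\big)$. Otherwise they are empty. The number of entries minus the number of rows is $\operatorname{par}(W)$, which proves (i).

(ii) By (2), the two excesses agree exactly when $\mathbf z_{W\cap N(U)}$ lies in the affine hull of $T_{W\cap N(U)}$ for every $U$. Singletons suffice, since $N(U)\subseteq N(j)$ for $j\in U$. The second equivalence follows from (i), because the two subspaces are nested.

(iii) We have $L_T(R)+L_T(R')\subseteq L_T(R\cup R')$ and $L_T(R)\cap L_T(R')=L_T(R\cap R')$. Thus $\varphi$ is supermodular, and its maximizers are closed under union and intersection.

Permuting the states of each feature permutes the rows and preserves $L_T$. These permutations therefore preserve the smallest and largest maximizers. They act transitively on the rows of each table, so both maximizers are unions of whole tables. Now apply (i). ∎

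### B.2 Proof of Proposition 1

We use the parametric transversality theorem [9, Ch. 2, §3]. If $M$ and $\Theta$ are manifolds and $0$ is a regular value of a smooth map $\Phi:M\times\Theta\to\mathbb R^r$, then $0$ is a regular value of $\Phi(\cdot,\theta)$ for almost every $\theta$.

**Lemma 2.** *For almost every $\theta$ and every $T$:*

*(i) Every solution of (6) in $L_T$ is supported on $R^+$.*

*(ii) $K_T\subseteq L_T(R^-)$ and $\dim K_T=m_T$.*

*Proof.* Fix $T$, a set $R$ of rows, and one of the systems (6) and (7). Let $M$ be the open subset of $L_T(R)$ on which $g$ is nonzero in every row of $R$. Let $\Phi(g,\theta)$ list the left sides of the equations for $\beta\in R$.

Each component has the form $\sum_{c\in\beta}\theta_cu_c$, where $u$ depends only on $g$ and is nonzero on $\beta$. At a zero of $\Phi$, the vector $u$ is therefore nonconstant on $\beta$. So this component has a nonzero derivative along the probability simplex of row $\beta$. Different components use different simplices, and hence $0$ is a regular value of $\Phi$.

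There are finitely many choices of $T$, $R$ and the system. Outside one null set of $\theta$, we obtain the following property.

> If $g\in L_T$ solves either system and $R$ is its set of nonzero rows, then the differentials $\lambda_\beta$ ($\beta\in R$) of the equations at $g$ are linearly independent on $L_T(R)$.

Take such a $g$, and any maximizer $R^*$ of $\varphi$. The form $\lambda_\beta$ involves only row $\beta$. The $|R\setminus R^*|$ independent forms indexed by $R\setminus R^*$ thus vanish on $L_T(R\cap R^*)$. This gives
$$\varphi(R)\ge\varphi(R\cap R^*).\tag{8}$$
If equality holds, their common kernel in $L_T(R)$ is exactly $L_T(R\cap R^*)$. By supermodularity, (8) and maximality,
$$\varphi(R)+\varphi(R^*)\le\varphi(R\cap R^*)+\varphi(R\cup R^*)\le\varphi(R)+\varphi(R^*).$$
So equality holds in (8), and $R\cup R^*$ is a maximizer. The latter gives $R\subseteq R^+$ and proves (i).

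For (ii), use system (7) and $R^*=R^-$. Now $g$ itself lies in the common kernel, so $g\in L_T(R^-)$.

A real vector space is not a finite union of proper subspaces. We may therefore choose $g\in K_T$ whose set $R$ of nonzero rows contains that of every element of $K_T$. Independence gives $\dim K_T=\varphi(R)\le m_T$. Conversely, imposing $|R^-|$ linear equations on $L_T(R^-)$ leaves dimension at least $m_T$. ∎

*Proof of Proposition 1.* Fix $\theta$ as in Lemma 2.

(a) A compatible $g$ lies in $L_T(R^+)$. By Lemma 1(ii), $G(\cdot,\mathbf z)$ is constant. Hence $p'(\cdot\mid\mathbf z)=p(\cdot\mid\mathbf z)$.

(b) Every maximizer of $e_T$ contains $C^-$, so $\mathbf z$ is covered on none of them. Adding $\mathbf z$ to $T$ lowers the excess of each maximizer and raises no excess. Thus $m_{T\cup\{\mathbf z\}}<m_T$.

By Lemma 2(ii), there is $g^0\in K_T\setminus K_{T\cup\{\mathbf z\}}$. Its sum $G^0$ satisfies $G^0(\mathbf x,\mathbf z)\ne G^0(\mathbf x',\mathbf z)$ for some $\mathbf x,\mathbf x'$.

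On $L_T(R^-)$, the $|R^-|$ equations (7) indexed by $R^-$ have kernel $K_T$, of dimension $\dim L_T(R^-)-|R^-|$. They are therefore independent. By the implicit function theorem, there is a smooth curve of solutions of (6) in $L_T(R^-)$ that passes through $0$ with velocity $g^0$. Along this curve, $\log[p'(\mathbf x\mid\mathbf z)/p'(\mathbf x'\mid\mathbf z)]$ has nonzero derivative at $0$, so it takes a continuum of values. ∎

We will use the following consequence of part (a):
$$\text{if }\nu_T(C^+)=0,\text{ then }T\text{ is sufficient.}\tag{9}$$

### B.3 Proof of Proposition 2

Let $T=\{(1,0),(0,1)\}$, so that $e_T=\bar e_2$. Adding a parentless feature to $W$ never lowers its excess, so it is enough to consider sets containing all three features. With zero, one or two specifications, their excesses are
$$0,\qquad 1-(q-1)^2,\qquad 2-2(q-1)^2+(q-1).$$
For $q\ge3$, the last two are negative. Thus $C^+$ contains no specification, and (9) applies.

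For $q=2$ the values are $0,0,1$, while those of $\bar e_3=\bar e_\infty$ are $0,0,0$. Hence $\tau=3$, and Theorem 1, proved next, gives $t_{\rm opt}\ge3$. Any three vertices of the square give $\nu_T\equiv0$, so they are sufficient. ∎

### B.4 Proof of Theorem 1

Fix $\theta$ as in Lemma 2. Let $C^-$ be the smallest maximizer of $e_T$. The vectors in $\mathbb R^n$ that are covered on $C^-$ form an affine subspace $A$ containing $T$. Let $c$ be its codimension.

At most $2^{n-c}$ combinations lie in $A$. Each other combination has a continuum of compatible distributions, by Proposition 1(b). It remains to prove that $|T|+c\ge\tau$.

Choose $c$ points of $\{0,1\}^n$ which, together with $A$, affinely span $\mathbb R^n$. Add them to $T$ to obtain $T'$. The vectors covered on the same set $C^-$ with respect to $T'$ form an affine subspace containing $A$ and the new points. So every combination is covered on $C^-$ with respect to $T'$.

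Let $g\in K_{T'}$. Since $K_{T'}\subseteq K_T$, Lemma 2(ii) shows that $g$ is supported on $R_{C^-}$. By Lemma 1(ii), $G(\cdot,\mathbf z)$ is then constant for every $\mathbf z$. Hence $K_{T'}=K_{\{0,1\}^n}$, and comparing dimensions gives $m_{T'}=\bar m_\infty$. Finally,
$$\bar m_\infty\le\bar m_{|T|+c}\le m_{T'}=\bar m_\infty ,$$
so $|T|+c\ge\tau$. ∎

### B.5 Proof of Theorem 2

**Lemma 3.** *There are sets $J_{U,a}\subseteq N(U)$, for $1\le a\le w(U)$, each of size at most $\tau-1$, such that for every $W$,*
$$\operatorname{par}(W)-b(W)-\sum_{U,a}|W\cap J_{U,a}|\le\bar m_\infty.\tag{10}$$

*Proof.* For a given $t$, build a network with a source, a sink and a vertex for every node. For each $U$ contained in some scope and each $a\le w(U)$, add two vertices $o_{U,a}$ and $o'_{U,a}$. The arcs are as follows.

| Arc | Capacity |
|---|---|
| source $\to v$ | $\operatorname{par}(v)$ |
| $v\to o_{U,a}$, if $U\subseteq F_v$ | $\infty$ |
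| $o_{U,a}\to$ sink | $1$ |
| $Z_i\to o'_{U,a}$, if $Z_i\in N(U)$ | $1$ |
| $o'_{U,a}\to$ sink | $t-1$ |

Let $P$ be the total number of free parameters. Among cuts whose source side contains exactly the nodes in $W$, the least capacity is
$$P-\operatorname{par}(W)+b(W)+\sum_Uw(U)\min\{|W\cap N(U)|,t-1\}=P-\bar e_t(W).$$
By the integral max-flow min-cut theorem [10], there is an integral maximum flow, and its value is $P-\bar m_t$.

Take $t=\tau$. Let $J_{U,a}$ be the set of specifications that send flow to $o'_{U,a}$, or the empty set if $U$ lies in no scope. Exactly $\bar m_\tau=\bar m_\infty$ units of source capacity are unused. The flow into $W$ is therefore at least $\operatorname{par}(W)-\bar m_\infty$. The flow out of $W$ is at most $b(W)+\sum_{U,a}|W\cap J_{U,a}|$. Conservation of flow gives (10). ∎

**Lemma 4.** *If $m_T=\bar m_\infty$, then $T\cup\{\mathbf z^*\}$ is sufficient for some combination $\mathbf z^*$.*

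*Proof.* Call a maximizer $W$ of $e_T$ *good* if $\nu_T(W)=0$, and *bad* otherwise. Every maximizer of $\bar e_\infty$ is a good maximizer, so good maximizers exist.

For two maximizers $W$ and $W'$, the supermodular inequality for $e_T=\bar e_\infty+\nu_T$ is an equality. It is then an equality for both summands, so
$$\nu_T(W\cup W')+\nu_T(W\cap W')=\nu_T(W)+\nu_T(W').$$
Consequently, the union $W_0$ of all good maximizers is a good maximizer.

If there is no bad maximizer, (9) applies to $T$. Otherwise let $W_1,\dots,W_h$ be the inclusion-minimal bad maximizers. For distinct $a,a'\in[h]$, the intersection $W_a\cap W_{a'}$ is a strictly smaller maximizer. It is therefore good and lies in $W_0$.

Since $W_a$ is bad, there are a set $U_a$ and a nonzero $\rho_a\in\mathbb R^n$, supported on $W_a\cap N(U_a)$, such that $\rho_a\cdot\mathbf z$ is constant on $T$. This support is not contained in $W_0$, because $W_0\cap N(U_a)$ is independent. Choose a coordinate $i_a$ in the support and outside $W_0$. It belongs to no other $W_{a'}$.

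Fix $\mathbf z^0\in T$, and obtain $\mathbf z^*$ by flipping its coordinates $i_1,\dots,i_h$. Exactly one flipped coordinate lies in the support of each $\rho_a$. Hence $\rho_a\cdot\mathbf z^*\ne\rho_a\cdot\mathbf z^0$ for every $a$.

Let $T'=T\cup\{\mathbf z^*\}$. Every bad maximizer $W$ contains some $W_a$, so $r_{T'}(W\cap N(U_a))>r_T(W\cap N(U_a))$. Thus $e_{T'}(W)<\bar m_\infty$.

On the other hand, $\bar e_\infty\le e_{T'}\le e_T$ gives $m_{T'}=\bar m_\infty$. Every maximizer of $e_{T'}$ is therefore a good maximizer of $e_T$. As $\nu_{T'}\le\nu_T$, (9) applies to $T'$. ∎

*Proof of Theorem 2.* For each $Z_i$, the number of pairs $(U,a)$ with $Z_i\in N(U)$ is $\sum_{U\subseteq F_{Z_i}}w(U)\le Q-1$.

(a) Put $t=\tau-1+\lceil\log_2Q\rceil$. We choose the columns of a binary $t\times n$ matrix one at a time.

For each $J_{U,a}$ containing $Z_i$, require column $i$ to lie outside the span of the all-ones column and the earlier columns of $J_{U,a}$. There are at most $Q-1$ such spans, each of dimension at most $\tau-1$. Together they contain at most $(Q-1)2^{\tau-1}<2^t$ binary vectors, so a valid column exists.

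Let $T$ be the set of rows of this matrix. Every $J_{U,a}$ is independent, and hence
$$r_T(W\cap N(U))\ge|W\cap J_{U,a}|\qquad\text{for all }W,U,a.\tag{11}$$
Summing (11) over $(U,a)$ and using (10) gives $m_T\le\bar m_\infty$. The reverse inequality always holds. Lemma 4 now gives a sufficient set of size at most $t+1$.

(b) We may assume $t\ge\tau$, since otherwise the bound is negative. Consider the sets $J_{U,a}\cup\{Z_i\}$ with $Z_i\in N(U)$. There are at most $n(Q-1)$ of them, each of size at most $\tau$. Expose the columns of one such set in turn. The probability that it is dependent is at most
$$\sum_{r=1}^{\tau}(1-\gamma)^{t-r}\le\gamma^{-1}(1-\gamma)^{t-\tau}.$$
With the stated probability, all of these sets are independent. Assume this event. Then (11) holds.

Suppose that $\nu_T(W)>0$, so some $W\cap N(U)$ is dependent. This set contains a specification $Z_i\notin J_{U,1}$. Since $(W\cap J_{U,1})\cup\{Z_i\}$ is independent, (11) is strict for $(U,1)$. By (10), $e_T(W)<\bar m_\infty\le m_T$, so $W$ is not a maximizer. Thus $\nu_T(C^+)=0$, and (9) applies.

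(c) The number of pairs $(U,a)$ in the network is at most the total number of table entries. Computing a maximum flow for each $t\le n+1$ gives $\bar m_1,\dots,\bar m_{n+1}=\bar m_\infty$, and hence $\tau$. ∎

### B.6 Proof of Proposition 3

If the features form a complete DAG and $W$ contains all of them, the bracket in (4) attains its maximum value $0$. The remaining terms depend only on the specifications in $W$, and their sum strictly increases when a specification is added. Hence every maximizer of $e_T$ contains every specification. The same argument for $\bar e_t$ gives
$$\bar m_t=n+\sum_Uw(U)\max\{|N(U)|-t+1,\,0\},$$
so $\tau=\Delta+1$.

Now take one binary feature for each pair of specifications, as a parent of those two specifications only, and join the features in a complete DAG. Then $\Delta=2$.

By Proposition 1(b), a sufficient $T$ must make every pair of specifications independent. Its $n$ columns must therefore be nonconstant and distinct up to complementation. This requires $n\le2^{|T|-1}-1$. ∎

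### B.7 Proof of Theorem 3

Here $n=\binom dk$. A set $U$ of size $r\le k$ satisfies $|N(U)|=D_r:=\binom{d-r}{k-r}$. For integers $s\ge0$, define
$$h(s)=1-a_k+\sum_{r=1}^ka_r\max\{1-s/D_r,\,0\}.$$

**Bounding the excess.** Let $I=W\cap\mathbf Z$. The sets $U$ in (5) have size at most $k-1$. The parent sets of the specifications in $I$ are $|I|$ further sets, each of weight $a_k$. Therefore
$$b(W)\ge\operatorname{par}(W\cap\mathbf X)+|I|a_k .$$
For $0\le y\le D_r$ we have $\min\{y,s\}\ge y\min\{1,s/D_r\}$. Moreover, $\sum_{|U|=r}w(U)|W\cap N(U)|=|I|a_r$, and each specification has $q^k=a_0+\dots+a_k$ parameters. Substituting into (3) gives
$$\bar e_{s+1}(W)\le|I|\,h(s).\tag{12}$$
For large $s$, we have $h(s)=1-a_k\le0$. The empty set has excess zero, so $\bar m_\infty=0$.

If $W=\mathbf Z$ is the set of all specifications, the identity $\binom dr(q-1)^r=na_r/D_r$ gives
$$\bar e_{s+1}(\mathbf Z)=n\Big(h(s)-\sum_{r=1}^{k-1}\frac{a_r}{D_r}\Big)=n\big(h(s)-O(1/d)\big).\tag{13}$$
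All implied constants depend only on $k$ and $q$.

**The case $\ell<k$.** Take $s=\lceil\kappa D_\ell\rceil$. For large $d$, we have $s\ge D_r$ for all $r>\ell$. Hence
$$h(s)\le a_0+\dots+a_{\ell-1}+a_\ell(1-\kappa)-a_k=0 .$$
By (12), $\tau\le\lceil\kappa D_\ell\rceil+1$.

Conversely, let $s\le D_\ell$. Then $s/D_r=O(1/d)$ for $r<\ell$, and so
$$h(s)\ge a_\ell\big(\kappa-s/D_\ell\big)-O(1/d).$$
By (13), there is a constant $B=B(k,q)$ such that $\bar m_{s+1}>0$ whenever $s\le(\kappa-B/d)D_\ell$. Together these bounds give
$$\tau=\kappa D_\ell+O(d^{k-\ell-1}).$$
We also have $D_\ell=d^{k-\ell}/(k-\ell)!+O(d^{k-\ell-1})$. Theorems 1 and 2 give $0\le t_{\rm opt}-\tau\le\lceil k\log_2q\rceil$, and the formula follows.

**The case $\ell=k$.** Now $a_0+\dots+a_{k-1}\le a_k$. Equality would mean $q^k=2(q-1)^k$, which is impossible because $2^{1/k}$ is irrational. Since $D_k=1$, it follows that $h(1)<0$.

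Let $T=\{\mathbf 0,\mathbf 1\}$, so that $e_T=\bar e_2$. By (12), every set containing a specification has negative excess. Thus $C^+$ contains no specification, and $T$ is sufficient by (9).

Finally, $\bar e_1(\{Z_1\})=1>\bar m_\infty$. Hence $\tau\ge2$, and $t_{\rm opt}=2$. ∎
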